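# Congestion Rebates with Colluding Users: Fixed Budgets *versus* Optimal Unit Rewards at a Processor-Sharing Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-budget rebate pays users for reducing their peak-time demand, at a unit reward that falls as the total reduction grows. This feedback protects the provider against errors about demand, but users who act together can exploit it. We ask how much protection is possible when the provider knows neither the users' costs nor their coalitions. We study a processor-sharing bottleneck whose capacity equals the maximum demand, with disutility proportional to delay. We allow every mechanism that pays a common unit reward depending on the total reduction. The provider knows the optimal delay within a factor $\kappa$, and no coalition supplies more than a fraction $\alpha$ of the optimal reduction. As $\kappa$ grows in sufficiently heavy traffic, the best worst-case ratio of equilibrium to optimal social cost is bounded for $\alpha<1/2$, of order $(\ln\kappa)^{1/3}$ for $1/2\le\alpha<1$, and asymptotic to $\sqrt{5\kappa/(2\ln\kappa)}$ for $\alpha=1$. In the last case the plain fixed-budget rebate has no guarantee independent of the load. If the provider keeps some of the lottery tickets, however, it guarantees $\sqrt{2\kappa}+2$. This is asymptotically within a factor $1.27$ of the best mechanism whose total payout never decreases with the reduction.

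## I. Introduction

A provider can relieve peak-time congestion by paying users to reduce their demand. The right payment depends on how costly the users find this, which the provider rarely knows. A unit reward that reacts to the observed reduction can compensate for a wrong estimate.

In [1], Loiseau, Schwartz, Musacchio, Amin and Sastry study the *fixed-budget rebate* (FBR), which shares a prize $R$ in proportion to the users' reductions. If the total reduction is $G$, the unit reward is $R/G$. They show that this closed loop makes FBR more robust to small errors than time-of-day pricing (TDP), provided the sensitivity to congestion is convex enough. Their analysis uses a third mechanism as a benchmark, whose unit reward $r_{SO}(G)$ is the marginal externality. It is optimal for every population of independent users, so one may wonder why a provider should fix a budget at all.

Users need not be independent, however. An employer, a reseller or the vendor of a backup application can schedule the traffic of many accounts. Such a coalition can raise the unit reward by withholding its reduction, and the steeper the feedback, the more it gains. In this article, we ask: *how steep should the closed loop be if the provider does not know who controls the flexible traffic?*

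We work with the processor-sharing access point of [1, Example 1] and with all unit rewards of the form $r(G)$. The optimal delay is known within a factor $\kappa$. We evaluate a mechanism by the worst ratio of social cost at a pure equilibrium to optimal social cost. We obtain the following results.

(i) If the provider knows the optimum and each coalition is representative of the population, FBR remains exactly optimal. With arbitrary coalitions, FBR, TDP and $r_{SO}$ all have unbounded ratio in heavy traffic, even when the optimal reduction is known.

(ii) FBR is repaired by letting the provider hold $g$ lottery tickets, so that the unit reward is $R/(G+g)$. For suitable $R$ and $g$, the ratio is at most $\sqrt{2\kappa}+2$ for every coalition structure and every load.

(iii) With arbitrary coalitions, large $\kappa$ and sufficiently heavy traffic, the best ratio is asymptotic to $\sqrt{5\kappa/(2\ln\kappa)}$. It is asymptotic to $\sqrt{5\kappa/4}$ if the total payout must be nondecreasing in $G$.

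(iv) In the same limit, suppose that no coalition supplies more than a fixed fraction $\alpha<1$ of the optimal reduction. Then the best ratio is $\Theta((\ln\kappa)^{1/3})$ if $\alpha\ge1/2$, and it is bounded if $\alpha<1/2$.

These results give a reason to fix the budget. If one coalition may control all the flexible traffic, no unit reward improves on the repaired FBR by more than a factor of order $\sqrt{\ln\kappa}$. If this can be ruled out, much steeper rewards do far better.

Sec. II reviews earlier work and Sec. III describes the model. Sec. IV states the results and Sec. V discusses their scope. All proofs are in the Appendices.

## II. Related work

In [2], Weitzman compares a fixed price with a fixed quantity under uncertain costs. Cohen and Glazer [3] add a fixed budget and show that it can outperform both. Kaplow and Shavell [4] point out that a schedule which follows the marginal harm is better than a fixed price or quantity. Kang [5] optimizes the worst case over nonlinear schedules when the distribution of externalities is unknown. These works and [1] do not treat the coalition structure as an unknown. In our model it is this unknown that limits the use of the marginal-harm schedule.

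Morgan [6] introduced fixed-prize lotteries for financing public goods. That competition for a shared reward can exactly offset an externality goes back to Sen [7]; see also Kolmar and Wagener [8]. Our Proposition 1 is an instance of this idea. Adding a constant to the denominator of a proportional rule is also a known device, used for instance by Maheswaran and Başar [9] and by Amegashie [10]. Our contribution is the guarantee that it provides and the comparison with all other unit rewards.

Hayrapetyan, Tardos and Wexler [11] introduced the price of collusion in congestion games. Our coalitions behave much like Cournot suppliers. The efficiency of such suppliers is bounded by Johari and Tsitsiklis [12] for affine demand and by Tsitsiklis and Xu [13] for convex demand. Moulin [14] and Harks and Miller [15] compare cost-sharing methods by their worst-case surplus. In [12], [13] the price function is the marginal social value. In contrast, we optimize over all price functions, and we measure social cost.

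Guo and Shmaya [16] and Bergemann, Heumann and Morris [17] design worst-case policies for a single firm. Loeb and Magat [18] obtain efficiency by paying a monopolist the surplus it creates, and the auction of Montero [19] remains efficient when firms bid jointly. These mechanisms deal with a large agent as a single party. Here the provider sees only small accounts and pays them all at the same rate. To our knowledge, the minimax ratio in this setting has not been determined before.

## III. Model

### A. Access point

A continuum of users has maximum peak-time demand $D$, which equals the peak-time capacity, as in [1, Example 1]. If the users reduce their demand by $G$ in total, the load is $1-G/D$. The processor-sharing delay is then proportional to $1/G$, and each unit of traffic suffers a disutility $a/G$. We choose the unit of money so that $aD=1$.

### B. Users and coalitions

A *population* consists of groups $i=0,\dots,n$. Group $0$ contains the independent users, and the other groups are coalitions.

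Group $i$ has maximum demand $D_i$, with $\sum_iD_i=D$, and population share $s_i=aD_i$. It chooses a reduction $X_i\in[0,S_i]$, where $S_i\le D_i$. The least total cost at which its members can achieve $X_i$ is $C_i(X_i)$. We assume that $C_i$ is continuous, convex and nondecreasing, with $C_i(0)=0$. Unlike [1], we allow kinks, linear pieces and traffic that cannot be shifted.

With $G=\sum_iX_i$, the *social cost* is

$$J=\frac1G+\sum_iC_i(X_i). \tag{1}$$

The total disutility from delay and shifting is $J-a$, so minimizing $J$ maximizes welfare. Let $X^*$ be a minimizer and $J^*$ its cost. The total $G^*$ is unique, and we put $\beta=1/G^*$. Then $J^*\ge\beta$, and $X_i^*$ maximizes $\beta^2X-C_i(X)$ for every $i$.

### C. Incentive mechanisms

A *schedule* is an upper semicontinuous function $r:(0,D]\to[0,\infty)$. Each user receives $r(G)$ per unit of reduction. As in [1], any increase in the subscription price is fixed in advance and does not affect the choices. We write

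$$P(G)=G\,r(G),\qquad w(G)=r(G)+a/G$$

for the total payout and for an independent user's gain per unit of reduction. The three schedules of [1] are

$$r_R(G)=\frac RG,\qquad r_T(G)=\text{constant},\qquad r_{SO}(G)=\frac1{G^2}-\frac aG .$$

A coalition maximizes the total utility of its members. Up to a constant, this is

$$X_ir(G)-(D_i-X_i)\frac aG-C_i(X_i)=X_iw(G)-\frac{s_i}G-C_i(X_i), \tag{2}$$

and it is $-\infty$ if $G=0$. An *equilibrium* is a profile with $G>0$ such that:

- each coalition maximizes (2) given the other groups' reductions;
- $X_0$ maximizes $Xw(G)-C_0(X)$ with $G$ held fixed.

### D. The provider's information

The provider knows an interval containing $G^*$. We choose the unit of traffic so that this interval is $[1/\kappa,1]$, and we assume $D>1$. Thus the optimal delay is known within a factor $\kappa\ge1$, and the optimal load is at least $1-1/D$.

For $\alpha\in[0,1]$, let $\mathcal P(\kappa,\alpha)$ be the set of populations that have an optimum with

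$$G^*\in[1/\kappa,1],\qquad X_i^*\le\alpha G^*\quad(i\ge1).$$

The *ratio* $\Lambda(r)$ is the supremum of $J/J^*$ over these populations and their equilibria. We set $\Lambda(r)=\infty$ if one of them has no equilibrium; none of our lower bounds uses this convention. Since $J^*\ge1$, using $J-a$ instead of $J$ would change the ratio by a factor of at most $1/(1-a)$.

Let $\Lambda^*=\inf_r\Lambda(r)$, where the schedule may depend on $\kappa$, $\alpha$ and $D$. All asymptotic statements in $\kappa$ refer to the heavy-traffic limit

$$\kappa\to\infty,\qquad D/\kappa\to\infty. \tag{HT}$$

## IV. Analysis

### A. The known mechanisms under collusion

We first show that collusion alone need not harm FBR.

**Proposition 1.** *Suppose that $X_i^*=s_iG^*$ for all $i$. Under FBR with budget $R=G^*r_{SO}(G^*)$, the optimum $X^*$ is the unique equilibrium.*

The hypothesis holds if every group is a scaled copy of the population. Such a coalition takes account of its members' delay, which encourages reduction. It also takes account of the dilution of their prize, which discourages it. At the optimal budget the two effects cancel. They do not cancel when a coalition's share of the reduction differs from its share of the population.

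**Proposition 2.** *Let $\kappa=\alpha=1$ and $D\ge2$. Then:*

*(i) $\Lambda(r_R)\ge\sqrt D/2$ for every budget $R$;*

*(ii) $\Lambda(r_T)\ge\sqrt D-1$ at the optimal price $r_T=r_{SO}(1)$;*

*(iii) $\Lambda(r_{SO})=\infty$.*

Under FBR, a small coalition that holds all the flexible traffic wins the whole prize with a token reduction. Under $r_{SO}$, it even earns more by creating congestion. Under TDP, a large coalition is paid for a benefit that it already enjoys, and it reduces too much.

### B. Fixed-budget rebate with house tickets

Implement FBR as a lottery with one ticket per unit of reduction, and let the provider hold $g$ further tickets. The prize is not paid if one of these *house tickets* is drawn. The schedule becomes

$$r_H(G)=\frac R{G+g}.$$

The outlay is still bounded by the announced amount $R$.

**Theorem 1.** *Let $R=\sqrt{2\kappa}$ and $g=R^{-3}$. For all $\kappa\ge1$ and $D>1$, every population in $\mathcal P(\kappa,1)$ has an equilibrium under $r_H$, and*

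$$\Lambda(r_H)\le\sqrt{2\kappa}+2 .$$

Intuitively, the house tickets give every coalition a rival. Even a monopolist has marginal reward $Rg/(G+g)^2$, which has the same shape as the marginal social value $1/G^2$ when $G\gg g$. Meanwhile, the budget limits the effort that competing users can waste in pursuit of the prize.

### C. Optimal schedules against a dominant coalition

The next theorem is our main result. It compares $r_H$ with all schedules.

**Theorem 2.** *Let $\alpha=1$. In the limit (HT):*

*(i) $\displaystyle\Lambda^*=(1+o(1))\sqrt{\frac{5\kappa}{2\ln\kappa}}$;*

*(ii) the infimum of $\Lambda(r)$ over schedules with nondecreasing payout $P$ is $(1+o(1))\sqrt{5\kappa/4}$.*

Hence $r_H$ is asymptotically within a factor $\sqrt{8/5}<1.27$ of the best schedule that never pays more for more congestion. It is within a factor $O(\sqrt{\ln\kappa})$ of the best schedule overall.

The reason is a conflict between two requirements on a schedule of ratio $\rho$. To obtain enough reduction when costs are high, its payout must reach about $5\kappa/(4\rho)$. When costs are low, the payout must be of order $\rho$ at most, or users waste effort competing for it. The payout must therefore fall as $G$ grows. But if it falls faster than $\rho$ per unit of $\ln G$, a coalition with cheap flexibility withholds, and expensive independent users take its place. Only the range $1/\rho\le G\le1$ is available for this descent, so $5\kappa/(4\rho)\lesssim\rho\ln\rho$.

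The order $\sqrt\kappa$ in Theorem 1 is already forced by the budget, even without collusion.

**Proposition 3.** *In the limit (HT), every schedule with nondecreasing payout, including FBR, has ratio at least $(1-o(1))\sqrt{\kappa/2}$ on the populations without coalitions.*

Thus the guarantee of $r_H$ under arbitrary collusion is asymptotically within a factor $2$ of anything FBR can guarantee with independent users.

### D. Limited concentration

We now suppose that no single coalition controls all the flexible traffic.

**Theorem 3.**

*(i) If $\alpha<1/2$, then $\Lambda(r_{SO})\le6/(1-2\alpha)$ for all $\kappa$ and $D$.*

*(ii) If $1/2\le\alpha<1$, then $\Lambda^*\le6(\ln\kappa)^{1/3}/(1-\alpha)$ for all $\kappa\ge e$ and all $D$. In the limit (HT),*

$$\Lambda^*\ge\left(\tfrac12-o(1)\right)(\ln\kappa)^{1/3}.$$

The threshold $1/2$ comes from the queue. The marginal social value $1/G^2$ has elasticity $2$, so under $r_{SO}$ a coalition loses its marginal incentive when it supplies half of the reduction. Two equal coalitions are exactly at this limit. To keep them active, the provider must let $G^2r(G)$ grow by about $\rho^{-2}$ per unit of $\ln G$. Over the whole range this overpays independent users by a factor of order $\rho^{-2}\ln\kappa$. Equating this factor with $\rho$ gives the cube root.

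Table I collects the three regimes.

**Table I.** Best ratio in the limit (HT), for fixed $\alpha$.

| Largest share of a coalition | $\Lambda^*$ | Schedule achieving it |
|---|---|---|
| $\alpha<1/2$ | $\Theta(1)$ | marginal externality $r_{SO}$ |
| $1/2\le\alpha<1$ | $\Theta((\ln\kappa)^{1/3})$ | $1/G^2$ with a logarithmic correction |
| $\alpha=1$ | $\sim\sqrt{5\kappa/(2\ln\kappa)}$ | payout that rises, then falls logarithmically |

## V. Concluding remarks

Feedback from the aggregate reduction protects against unknown costs and creates an opening for coalitions. For a processor-sharing bottleneck, we have determined how these effects trade off. The answer depends on whether one, two or at least three coalitions are needed to control the flexible traffic. In the first case, a fixed budget with house tickets is close to optimal.

Our lower bounds are asymptotic, require heavy traffic and concern the worst equilibrium. They cover rewards proportional to a user's own reduction. They do not cover mechanisms in which coalitions declare themselves and receive nonlinear payments, as in [18], [19]. We have not determined the constant in Theorem 3(ii), the exact value of $\Lambda^*$ for moderate $\kappa$, or the rates for other delay functions.

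## Appendix A. Equilibria of regular schedules

Primes denote right derivatives. We call a schedule *regular* if:

- $r$ is continuous, nonincreasing and piecewise $C^2$, and $P'$ jumps only downward;
- for some $G_\circ\in[0,D]$, the payout $P$ is concave for $G\le G_\circ$, while for $G\ge G_\circ$ it is nonincreasing and $GP(G)$ is concave.

Fix a population in $\mathcal P(\kappa,\alpha)$, an optimum $X^*$ as in the definition of that set, and a profile $X$. Call group $i$ *short* if $X_i<X_i^*$. Put $\sigma_i=X_i/G$ for coalitions and $\sigma_0=0$, and define

$$\eta=\frac1G\sum_i(X_i-X_i^*)^+\in[0,1],\qquad q(\sigma)=(1-\sigma)r(G)+\sigma P'(G).$$

For a regular schedule $P'\le r$, so $q$ is nonincreasing. The $\sigma_i$ of the short groups sum to at most $1-\eta$.

**Lemma 1.** *At an equilibrium of a regular schedule, every short group satisfies*

$$q(\sigma_i)+a/G\le\beta^2,\qquad C_i(X_i^*)\ge q(\sigma_i)(X_i^*-X_i). \tag{3}$$

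*Moreover,*

$$J\le J^*-\beta+\frac{1+\eta}G+\eta P(G). \tag{4}$$

*Proof.* The marginal gain of group $i$ from increasing $X_i$, before its cost, is $q(\sigma_i)+e_i$. Here $e_0=a/G$, and $e_i=a/G+a(D_i-X_i)/G^2$ for coalitions. Since $D_i-X_i\le D-G$, we have $a/G\le e_i\le1/G^2$.

A short group can increase $X_i$, so $q(\sigma_i)+e_i\le C_i'(X_i)\le\beta^2$. With convexity, this gives (3).

A group with $X_i>X_i^*$ can decrease $X_i$. Since $r$ is nonincreasing, the left derivative of its cost is at most $r(G)+1/G^2$. Hence

$$C_i(X_i)\le C_i(X_i^*)+\bigl(r(G)+1/G^2\bigr)(X_i-X_i^*).$$

Every other group has $C_i(X_i)\le C_i(X_i^*)$. Summing gives (4). ∎

**Lemma 2.** *Let $r$ be regular. Suppose that there is $G_{\min}>0$ such that $G\ge G_{\min}$ at every profile whose short groups satisfy (3). Then an equilibrium exists. This hypothesis holds if $P'\ge\kappa^2$ near $0$.*

*Proof.* If the other groups reduce by $Z$, the payoff (2) is

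$$U(G)=(G-Z)r(G)+a-\frac{s_i+aZ}G-C_i(G-Z),\qquad G\ge Z.$$

Away from kinks, we have

$$\bigl((G-Z)r\bigr)''=(1-Z/G)P''+2(Z/G)r'\le0\qquad(G<G_\circ),$$

$$\Bigl(G^2\bigl((G-Z)r\bigr)'\Bigr)'=2ZP'+(G-Z)(GP)''\le0\qquad(G>G_\circ).$$

Recall that $C_i'$ is nonnegative and nondecreasing. So $U'$ is nonincreasing below $G_\circ$, and $G^2U'$ is nonincreasing above it. All jumps of $U'$ are downward. Thus $U'$ stays negative once it is negative, and $U$ is quasi-concave.

Restrict each $X_i$ to $[\epsilon X_i^*,S_i]$, and give group $0$ the payoff $\int_1^Gw-C_0(X_0)$. This payoff is concave in $X_0$ and has the same first-order condition as price taking.

A game with compact convex strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has a pure equilibrium [20, Theorem 1.2]. In the restricted game, short groups can still increase their reduction. So (3) holds at such an equilibrium, and $G\ge G_{\min}$.

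Let $\epsilon\to0$ along a subsequence on which the profiles converge. By continuity, the limit satisfies the condition for group $0$, and no coalition gains from a deviation that leaves $G>0$. A deviation to $G=0$ gives $-\infty$. The limit is therefore an equilibrium.

Finally, $P'(G)\ge\kappa^2$ implies $q(\sigma)\ge\beta^2$ for all $\sigma\in[0,1]$. By (3), no group is then short, so $G\ge G^*$. ∎

## Appendix B. Proofs of Propositions 1 and 2

In all constructions below, group $0$ holds the demand not assigned to coalitions.

### A. Proof of Proposition 1

Here $R=\beta-a$ and $w(G)=\beta/G$, so (2) is concave in $X_i$. The marginal gains are

$$p_0=\frac\beta G,\qquad p_i=\frac{\beta(1-X_i/G)}G+\frac{s_i}{G^2}\quad(i\ge1).$$

They all equal $\beta^2$ at $X^*$, which is therefore an equilibrium.

At any equilibrium, convexity of $C_i$ gives $(p_i-\beta^2)(X_i-X_i^*)\ge0$. If $G<G^*$, some group with $s_i>0$ has $X_i\le s_iG<X_i^*$. For this group $p_i>\beta^2$, a contradiction. The case $G>G^*$ is symmetric. If $G=G^*$, then $p_i-\beta^2=-\beta^3(X_i-X_i^*)$ for each coalition, which forces $X=X^*$. ∎

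### B. Proof of Proposition 2

(i) Take one coalition with $D_1=S_1=1$ and $C_1(X)=X$, and let $S_0=0$. Then $G^*=1$ and $J^*=2$. The coalition maximizes $R+a-a/X-X$, so $G=\sqrt a$ and $J\ge\sqrt D$.

(ii) Take one coalition with $D_1=S_1=D$ and $C_1(X)=(X-1)^+$. Then $G^*=J^*=1$. The coalition maximizes $(1-a)X+a-1/X-(X-1)^+$, so $G=\sqrt D$ and $J\ge\sqrt D-1$.

(iii) Take zero costs, $S_0=Z$, and one coalition with $D_1=1$ and $S_1=1-Z$. Then $G^*=J^*=1$. The coalition maximizes $(1-a)/G-Z/G^2$, so $G=2Z/(1-a)$ for small $Z$. Let $Z\to0$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 3.** *Let $\rho\ge1$. At an equilibrium of a regular schedule, $J\le(\rho+2)J^*$ in each of the following cases:*

*(a) $G\ge G^*$ and $P(G)\le\rho\beta$;*

*(b) $G<G^*$, $P'(G)\ge0$ and*

$$q(1-\eta)\ge\min\{\kappa^2,t^2\},\qquad\text{where } t=\frac{1+\eta}{2\rho G}. \tag{5}$$

*Proof.* In case (a), (4) gives $J\le J^*+\beta+\rho\beta$.

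In case (b), some group is short, and every short group has $q(\sigma_i)\ge q(1-\eta)$. By (3), $q(1-\eta)<\beta^2\le\kappa^2$, so (5) gives $q(1-\eta)\ge t^2$. The shortfalls $X_i^*-X_i$ of the short groups sum to at least $G^*-G$. Using (3) and $tG\le1/\rho$, we obtain

$$J^*\ge\beta+t^2\Bigl(\frac1\beta-G\Bigr)\ge2t-t^2G\ge2t\Bigl(1-\frac1{2\rho}\Bigr).$$

Hence $(1+\eta)/G=2\rho t\le(\rho+1)J^*$. Since $P'(G)\ge0$, we also have $\eta P(G)\le Gq(1-\eta)\le\beta^2G\le\beta$. Substituting in (4) proves the claim. ∎

The schedule $r_H$ is regular, and its payout is increasing, concave and less than $R$. Take $\rho=R$ and $u=G/g$. We have $R/g=4\kappa^2$ and $2Rg=1/\kappa$. Thus $P'=4\kappa^2/(1+u)^2$, and Lemma 2 gives existence.

Case (a) of Lemma 3 covers $G\ge G^*$, because $\beta\ge1$. For case (b), we compute

$$q(1-\eta)=4\kappa^2f(u),\qquad f(u)=\frac{1+\eta u}{(1+u)^2},\qquad t=\frac{\kappa(1+\eta)}u .$$

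The function $f$ is decreasing, $u^2f(u)$ is increasing, and

$$4f(1+\eta)=\frac{4+4\eta+4\eta^2}{(2+\eta)^2}\ge1 .$$

So $q(1-\eta)\ge\kappa^2$ if $u\le1+\eta$, and $q(1-\eta)\ge t^2$ otherwise. This is (5). ∎

## Appendix D. Proofs of Theorem 2 and Proposition 3

### A. Upper bounds

For $\rho\ge1$, put $\gamma=1/(\rho\kappa)$ and

$$A(G)=\begin{cases}\kappa^2G,&G\le\gamma,\\[1mm] \dfrac{5\kappa}{4\rho}-\dfrac1{4\rho^2G},&G\ge\gamma.\end{cases}$$

This payout is continuous, concave and increasing, and it is less than $5\kappa/(4\rho)$. It satisfies (5). Indeed, $q\equiv\kappa^2$ for $G<\gamma$. For $G\ge\gamma$, we have $r\ge\kappa/(\rho G)\ge1/(\rho G)^2$, so

$$q(1-\eta)\ge\frac{1+3\eta}{4\rho^2G^2}\ge t^2 .$$

With $P=A$ and $\rho=\sqrt{5\kappa/4}$, Lemmas 2 and 3 give $\Lambda\le\rho+2$. This is the upper bound in (ii).

For (i), let $P=\min\{A,Q\}$, where

$$Q(G)=\begin{cases}\rho\,(1-\ln G),&G\le1,\\ \rho/G,&G\ge1.\end{cases}$$

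For large $\kappa$, choose $\rho>e$ such that

$$\frac{5\kappa}{4\rho}=Q\Bigl(\frac{\ln\rho}\rho\Bigr)=\rho\,(1+\ln\rho-\ln\ln\rho).$$

Then $\rho\sim\sqrt{5\kappa/(2\ln\kappa)}$. The function $Q$ is decreasing and $GQ(G)$ is concave. So the schedule is regular, with $G_\circ$ the crossing point of $A$ and $Q$ (or $D$ if there is none). We have $G_\circ>(\ln\rho)/\rho$, and Lemma 2 gives existence.

If $G\ge G^*$, then $P(G)\le Q(G)\le\rho/G\le\rho\beta$, and Lemma 3(a) applies. If $G<\min\{G_\circ,G^*\}$, Lemma 3(b) applies. In the remaining case $G_\circ\le G<G^*$, we have $GP'(G)=-\rho$. Some group is short, so (3) gives

$$\eta P(G)-(1-\eta)\rho=Gq(1-\eta)\le\beta .$$

By (4), $J\le J^*+2/G_\circ+\rho\le(\rho+1+2\rho/\ln\rho)J^*$. Thus $\Lambda\le(1+o(1))\rho$.

### B. Lower bounds

Let $r$ be any schedule with $\Lambda(r)<\rho$. Upper semicontinuity ensures that the maxima below are attained. We compare values of nearby maximization problems, as in the envelope theorem [21], so no differentiability is needed.

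**Lemma 4** (any $\alpha$). *If $1/\kappa\le Z\le1$, $Z<G\le D$ and $w(G)\ge1$, then $Z(G-Z)w(G)<\rho$.*

*Proof.* Take no coalition, $S_0=G$ and $C_0(X)=w(G)(X-Z)^+$. Then $G^*\in[Z,1]$ and $J^*\le1/Z$. The profile $X_0=G$ is an equilibrium with $J\ge(G-Z)w(G)$. ∎

Suppose that $P$ is nondecreasing and $D\ge\rho+1$. Lemma 4 with $Z=1$ and $G=\rho+1$ gives $w(\rho+1)<1$. Hence

$$P(G)\le\rho+1\qquad(G\le1). \tag{6}$$

The next lemma replaces (6) for general schedules.

**Lemma 5.** *Let $\alpha=1$, $\rho>e$ and $D\ge2$. Then $P(G)\le B+a/G$ on $(0,1]$, with*

$$B=\rho\,\frac{2+\ln\rho+\ln\ln\rho}{1-1/\ln\rho}.$$

*Proof.* Consider a coalition with $D_1=S_1=1$ and zero cost. For $Z\in(0,1]$, let

$$V(Z)=\max_{0\le X\le1}\Bigl\{Xw(X+Z)-\frac a{X+Z}\Bigr\}.$$

Let $G_Z$ be the total $X+Z$ at a maximizer, and let $w_Z=w(G_Z)$. Give group $0$ the capacity $S_0=Z$ and the cost $w_ZX$. Then $X_0=Z$ and $X_1=G_Z-Z$ form an equilibrium.

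If $w_Z\ge1$, this population has $G^*=J^*=1$, so $1/G_Z+Zw_Z<\rho$. We deduce two facts:

- $w_Z\le\rho/Z$ for every $Z$;
- $G_Z>1/\rho$ whenever $V(Z)>1$.

For $Z<Y\le1$, we claim that

$$V(Y)\ge(G_Z-Y)w_Z-\frac a{G_Z}=V(Z)-(Y-Z)w_Z. \tag{7}$$

If $Y\le G_Z$, choose $X=G_Z-Y$. Otherwise choose $X=0$, which gives $V(Y)\ge-a/Y\ge-a/G_Z$.

By (7), $V(Z)\le V(Y)+\rho(Y/Z-1)$. Sum this along a geometric grid from $Z_0=1/(\rho\ln\rho)$ to $1$, and refine the grid. Since $V(1)\le\rho$, we get

$$V(Z_0)\le\rho\bigl(1+\ln(1/Z_0)\bigr).$$

Now let $Z<Z_0$ with $V(Z)>1$. Then $G_Z>1/\rho$ and $G_Zw_Z\ge V(Z)$. So (7) with $Y=Z_0$ gives

$$V(Z_0)\ge(1-1/\ln\rho)V(Z)-a\rho .$$

Hence $V(Z)\le B$ for all $Z<Z_0$. Finally, $V(Z)\ge(G-Z)w(G)-a/G$ for $Z<G\le1$. Letting $Z\to0$ gives the result. ∎

**Lemma 6.** *Let $\alpha=1$, $\kappa\ge2$, $\rho\ge3$ and $a\le\rho^{-2}$. If $P(G)\le B+a/G$ on $(0,1]$, then*

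$$B\ge\frac\kappa\rho\Bigl(\frac54-\frac2\rho-6a\rho^2-\frac1\kappa\Bigr).$$

*Proof.* We may assume $B\le5\kappa/(4\rho)$. Put $\gamma=1/(\rho\kappa)$.

*Step 1: the reward is high at a point close to $\gamma$.* Take a coalition with $D_1=D-1$, $S_1=\gamma$ and $C_1(X)=X/\gamma^2$. Let $S_0=1$ and $C_0(X)=\kappa^2X$. Then $G^*=1/\kappa$ and $J^*=2\kappa$.

If $X_0=0$, the coalition's payoff is

$$P(X)+a-\frac{1-a}X-\frac X{\gamma^2}\le B+a-\frac{1-2a}X-\frac X{\gamma^2}.$$

It therefore has a maximizer $y\gamma$ with $y\in(0,1]$. The payoff at $X=\gamma$ is at least $a-2/\gamma$. Comparing the two points gives

$$(1-y)^2\le2a+B\gamma\le4/\rho^2,$$

so $y\ge1-2/\rho\ge1/3$.

The profile $X_0=0$, $X_1=y\gamma$ has $J\ge2/\gamma=\rho J^*$, so it is not an equilibrium. The coalition is best responding, so group $0$ is not. That is, $w(y\gamma)>\kappa^2$.

*Step 2: the payout keeps rising.* For $t\in[1,\kappa/2]$, take $S_0=0$ and a coalition with $D_1=2$, $S_1=1$ and $C_1(X)=t^2(X-\gamma)^+$. Then $G^*=1/t$ and $J^*\le2t$. The coalition's payoff is

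$$Xw(X)-\frac{2a}X-t^2(X-\gamma)^+\le B+a-\frac aX .$$

It has a maximum $U(t)\le B$. Any maximizer is an equilibrium, and so exceeds $1/(2\rho t)$. Using this maximizer at $t_1<t$ gives

$$U(t_1)\ge U(t)+(t^2-t_1^2)\Bigl(\frac1{2\rho t}-\gamma\Bigr).$$

Summing over finer and finer partitions, we obtain

$$U(1)-U(\kappa/2)\ge\int_1^{\kappa/2}\Bigl(\frac1\rho-2\gamma t\Bigr)\mathrm dt\ge\frac\kappa{4\rho}-\frac1\rho .$$

By Step 1, the choice $X=y\gamma$ gives

$$U(\kappa/2)\ge\kappa^2y\gamma-\frac{2a}{y\gamma}\ge\frac\kappa\rho\Bigl(1-\frac2\rho-6a\rho^2\Bigr).$$

Adding the last two bounds proves the lemma. ∎

Fix $\delta\in(0,1)$. For (i), let $\rho=(1-\delta)\sqrt{5\kappa/(2\ln\kappa)}$. Under (HT) we have $a\rho^2\to0$, so Lemma 6 requires $\rho B\ge(5/4-o(1))\kappa$. But Lemma 5 allows

$$\rho B\sim\rho^2\ln\rho\sim(1-\delta)^2\,\frac{5\kappa}4 .$$

Hence no schedule has $\Lambda(r)<\rho$ for large $\kappa$. For (ii), let $\rho=(1-\delta)\sqrt{5\kappa/4}$ and use $B=\rho+1$ from (6). The same contradiction follows. This proves Theorem 2. ∎

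### C. Proof of Proposition 3

Suppose that the ratio on populations without coalitions is less than $\rho$, where $1\le\rho\le D-1$. Inequality (6) uses only such populations.

Let $G=1/(2\rho\kappa)$, $S_0=1$ and $C_0(X)=\kappa^2(X-G)^+$. Then $G^*=1/\kappa$ and $J^*\le2\kappa$. If $w(G)\le\kappa^2$, then $X_0=G$ is an equilibrium with $J\ge\rho J^*$, which is impossible. So $\kappa/(2\rho)<Gw(G)\le\rho+1+a$, and the claim follows. ∎

## Appendix E. Proof of Theorem 3

### A. Proof of (i)

The schedule $r_{SO}$ is regular with $G_\circ=0$. It satisfies $P\le1/G$ and $q(\sigma)+a/G\ge(1-2\sigma)/G^2$.

Suppose that $G<(1-2\alpha)G^*$. The shortfalls then sum to more than $2\alpha G^*$, so either group $0$ or at least three coalitions are short. In both cases some short group has $\sigma_i\le1/3$, and (3) gives $1/G\le\sqrt3\,\beta$.

Thus (3) always implies $1/G\le2\beta/(1-2\alpha)$. Lemma 2 gives existence, and (4) gives

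$$J\le J^*-\beta+\frac3G\le\frac6{1-2\alpha}\,J^* .\qquad∎$$

### B. Upper bound in (ii)

Let $\rho=(\ln\kappa)^{1/3}\ge1$ and $\gamma=1/(\rho\kappa)$. Define

$$r(G)=\begin{cases}\kappa^2,&G\le\gamma,\\ \lambda(G)/G^2,&G\ge\gamma,\end{cases}\qquad\lambda(G)=\frac{1+\ln(G/\gamma)}{\rho^2}.$$

This schedule is regular with $G_\circ=\gamma$, and Lemma 2 gives existence. We have $\lambda(1)\le\rho+1$ and $P(G)\le\lambda(1)/\min\{G,1\}$.

If $G\ge(1-\alpha)G^*$, then (4) gives $J\le J^*+(\rho+3)\beta/(1-\alpha)$.

Otherwise, group $0$ or at least two coalitions are short. So some short group has $\sigma_i\le(1-\eta)/2$. By (3), we must have $G\ge\gamma$ and

$$G^2q\Bigl(\frac{1-\eta}2\Bigr)=\eta\lambda(G)+\frac{1-\eta}{2\rho^2}\le\beta^2G^2 .$$

Since $\lambda(G)\ge\rho^{-2}$, this gives $1/G\le\sqrt2\,\rho\beta$. It also gives $\eta P(G)\le\beta^2G\le\beta$. By (4), $J\le J^*+2\sqrt2\,\rho\beta$.

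In both cases $J/J^*\le6\rho/(1-\alpha)$. ∎

### C. Lower bound in (ii)

Suppose that $\Lambda(r)<\rho$, with $\rho\ge1$, $\kappa\ge4\rho$ and $D\ge3$. For $t\in[1,\kappa]$, put $Z_t=1/(4\rho t)$ and

$$V(t)=\max_{0\le X\le1}\Bigl\{X\bigl(w(X+Z_t)-t^2\bigr)-\frac a{X+Z_t}\Bigr\}.$$

*Every maximizer satisfies $X>Z_t$.* Suppose that $X\le Z_t$. Take two coalitions with $D_i=S_i=1$ and constant marginal cost $t^2$. Give group $0$ zero cost and capacity $S_0=Z_t-X$. Then $G^*=1/t$ and $J^*\le2t$, and there is an optimum in which each coalition supplies at most $G^*/2$.

In the profile $(Z_t-X,X,X)$, each coalition faces the total $Z_t$, so this profile is an equilibrium. It has $J\ge1/(2Z_t)\ge\rho J^*$, a contradiction.

*The quantity $\Phi(t)=Z_tV(t)+a$ grows as $t$ decreases.* The choice $X=0$ shows that $\Phi\ge0$. Let $1<\theta<2$ with $t/\theta\ge1$. Write $Z=Z_t$, let $X$ be a maximizer at $t$, and put $G=X+Z$.

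At $t/\theta$, the others' total is $\theta Z$. The coalition can keep the total $G$ by choosing $\nu X=X-(\theta-1)Z$. Since $X>Z$, we have $2-\theta\le\nu\le1$. This choice gives

$$V(t/\theta)\ge\nu\Bigl(V(t)+\frac aG\Bigr)-\frac aG+\nu Xt^2(1-\theta^{-2}).$$

Using $G\ge Z$, $X>Z$ and $V(t)+a/Z\ge0$, we get

$$V(t/\theta)+\frac aZ\ge(2-\theta)\Bigl[V(t)+\frac aZ+Zt^2(1-\theta^{-2})\Bigr].$$

Multiply by $\theta Z$ and put $\mu=\theta(2-\theta)=1-(\theta-1)^2$. Then

$$\Phi(t/\theta)\ge\mu\Bigl[\Phi(t)+\frac{1-\theta^{-2}}{16\rho^2}\Bigr]-(\theta-1)a .$$

Apply this $m$ times from $t=\kappa$, with $\theta=\kappa^{1/m}$:

$$\Phi(1)\ge m\mu^m\,\frac{1-\theta^{-2}}{16\rho^2}-m(\theta-1)a\;\xrightarrow[m\to\infty]{}\;\Bigl(\frac1{8\rho^2}-a\Bigr)\ln\kappa .$$

*Conclusion.* Let $X$ be a maximizer at $t=1$. Then $\Phi(1)\le Z_1Xw(Z_1+X)+a$. The product on the right is less than $\rho$. This follows from Lemma 4 if $w(Z_1+X)\ge1$, and it is immediate otherwise. Therefore

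$$\rho+a\ge\Bigl(\frac1{8\rho^2}-a\Bigr)\ln\kappa .$$

Under (HT) we have $a\ln\kappa\to0$. So for every fixed $\delta\in(0,1)$, this inequality fails for $\rho=\frac12(1-\delta)(\ln\kappa)^{1/3}$ and large $\kappa$. ∎
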